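# How Far Loss Determines Circuits and Decoding Order in Two-Layer Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of masked diffusion on path-star graphs shows that low risk certifies a reverse-retrieval circuit, and that decoding order becomes irrelevant as the risk vanishes. It assumes exactly symmetric weights and a two-token answer. We study how far both conclusions extend in the same architecture: two single-head attention layers, keys computed from the input, and a fixed output head. We allow arbitrary real weights and arbitrary joint embeddings of positions and tokens. On graphs with $m$ edges, we prove that all but $O(m^{-1/2})$ of the expected attention mass on the correct predecessor travels along the reverse route. This rate is optimal for the class: a hashing circuit with joint embeddings has vanishing excess risk and avoids the route on an $\Omega(m^{-1/2})$ fraction of inputs. We then consider answers of $3\le n\le L-3$ tokens on paths with $L$ vertices, with head scale $o(\sqrt m)$. We determine the optimal excess loss of every decoding order up to a factor $1+o(1)$. It vanishes only for the reverse order, up to the placement of the copied endpoint. In this range, no amount of training makes the loss independent of the order at zero risk.

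## 1 Introduction

Masked diffusion models (MDMs) can generate a plan in any order. On path-star graphs, where next-token training struggles (Bachmann & Nagarajan, 2024), they learn to walk backward from the destination (Trainin et al., 2026). This behavior could be one of many available solutions, or it could be forced by the architecture.

Anonymous (2026) studies a two-layer model that predicts the last two vertices of the path. That work certifies a *reverse circuit* from the attained risk: Layer 2 finds the destination in the edge list, and Layer 1 supplies the source of that edge. It also shows that all orders succeed once all risks are small, which places the advantage of reverse decoding in an intermediate phase of training.

Both conclusions have restrictions. The certificate relies on exact equalities between attention scores, which hold under zero-initialized population gradient flow but not under random initialization or minibatch training. Order independence requires that all risks can vanish, and longer answers are left open. We therefore ask:

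*How much do the task and the architecture alone determine about the circuit and the decoding order?*

Without symmetry, the usual information bottlenecks disappear. The embedding dimension exceeds the sequence length and the weights are unbounded, so one attention row can encode the whole input. We instead use the form of the attention choice. We write the network as a mixture of hard routers and show that a router's choices across related queries solve an assignment problem. The optimal assignments of a fixed matrix typically agree with a random permutation in only $O(\sqrt m)$ places, for the same reason that a random permutation has no long increasing subsequence.

Our contributions are the following.

- **A certificate for all weights.** The expected correct-token mass outside the reverse route is $O(m^{-1/2})$, uniformly in graph shape, width and weight norm (Theorem 3.1). Up to this additive error, the predecessor certificate holds on average without symmetry, and its risk coefficient improves by a factor $4(L-2)$.
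- **A matching obstruction.** With joint position–token embeddings, an error of order $m^{-1/2}$ remains even at vanishing risk (Theorem 3.3). In the original block-diagonal model, a per-input certificate fails without symmetry, and perfect greedy accuracy certifies nothing even with symmetry.
- **The cost of every order.** For $3\le n\le L-3$ and head scale $o(\sqrt m)$, the optimal excess loss of an order is asymptotically proportional to an explicit count of its steps (Theorem 4.1). One symmetric family of weights is asymptotically optimal for all orders at once.

All results concern the architecture of Section 2.3. The constants are not optimized, and the bounds are informative only for large graphs.

### 1.1 Related Work

**Reverse circuits and reverse decoding.** The closest results are Theorem 3.5 and Lemma B.5 of Anonymous (2026), whose task, forward pass and route mass we use. Huang et al. (2026) study the causal version of this forward pass. They construct the reverse circuit and show that it suffices for stationarity. Trainin et al. (2026) observe reverse decoding empirically, and Catruna & Radoi (2026) find pathways through both neighbors of a masked token. Kim et al. (2025) relate decoding order to computationally hard masking problems. Here every masking problem is computationally easy, and the obstruction is architectural.

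**Identifiability of circuits.** Low loss often fails to determine a mechanism (Wen et al., 2023; Méloux et al., 2025; Chen et al., 2026). We give a setting in which it determines the route of the predicted token, with a sharp rate for the exceptions.

**Lower bounds for attention.** Known one-layer bounds constrain size and precision (Peng et al., 2024; Sanford et al., 2024), size at infinite precision (Kozachinskiy et al., 2025), or the number of heads (Rajaraman et al., 2026). Chen et al. (2024) treat several causal layers of bounded width and precision. Our bound covers two bidirectional layers of any width and precision, in a more restricted architecture. Splitting softmax sums over two parts of the input is standard in this literature. We also use the Gumbel-max representation (Yellott, 1977), cyclic monotonicity (Rockafellar, 1966; see Shi et al., 2018, for discrete choice), and the first-moment bound for increasing subsequences (Hammersley, 1972).

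## 2 Problem Formulation

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $(N)_\nu=N(N-1)\cdots(N-\nu+1)$. Logarithms are natural, and constants in asymptotic notation are absolute.

### 2.2 Star-Graph Task with $n$ Answer Tokens

The graph has $R\ge2$ arms, each with $L-1\ge2$ edges directed away from a common root. It has $m=R(L-1)$ edges and $K=m+1$ vertices. The target arm is $v_0,\dots,v_{L-1}$, where $v_0$ is the root. A vertex is *internal* if it is neither the root nor a leaf.

A *configuration* assigns the tokens $[K]$ bijectively to the vertices and the slots $[m]$ bijectively to the edges. We draw it uniformly and identify vertices with their tokens. The edge in slot $r$ occupies a source position $s_r$ and a destination position $d_r$. The clean sequence is

$$\mathbf x_0=[\text{edge list}\mid v_0,v_{L-1}\mid y_1,\dots,y_n],\qquad y_i=v_{L-1-n+i}.$$

The query positions are $q_s,q_t$ and the answer positions are $a_1,\dots,a_n$. **Throughout, either $n=2$ or $3\le n\le L-3$.** The case $n=2$ is the task of Anonymous (2026). The length $T=2m+2+n$ satisfies $12\le T\le3m$.

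For $M\subseteq[n]$, the input $\mathbf x=\mathbf x_0[M]$ masks the positions $a_i$ with $i\in M$. A vertex is *hidden* if it occurs in $\mathbf x$ only within the edge list.

### 2.3 Two-Layer Models with Arbitrary Scores

An *atom* is a position–token pair, and $\xi_k=(k,x_k)$ is the atom at position $k$. A *pair-score model* consists of two arbitrary real functions $\Omega_1,\Omega_2$ on ordered pairs of atoms. Its row-stochastic attention matrices are

$$S^{(1)}_{kj}\propto\exp\Omega_1(\xi_k,\xi_j),\qquad S^{(2)}_{ak}\propto\exp\Big(\sum_jS^{(1)}_{aj}\,\Omega_2(\xi_j,\xi_k)\Big).$$

For a head scale $\alpha>0$, the token masses and predictions are

$$H_{a,z}=\sum_{k,j}S^{(2)}_{ak}S^{(1)}_{kj}\mathbf 1\{x_j=z\},\qquad p_a(z)\propto e^{\alpha H_{a,z}}\quad(z\in[K]).$$

This covers bilinear scores on any embedding of atoms. The model of Anonymous (2026) is the *block-diagonal* case

$$\Omega_\ell(\xi_k,\xi_j)=W_c^{(\ell)}(x_k,x_j)+W_p^{(\ell)}(k,j).$$

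A block-diagonal model is *symmetric* if its weights are invariant under permutations of the node tokens and of the slots.

**Training objective.** For $i\in M$, let $\mathcal L(i\mid M)=-\mathbb E\log p_{a_i}(y_i)$. Define

$$F(h)=\log\big(1+(K-1)e^{-\alpha h}\big),\qquad \ell_{\min}=F(1),\qquad C_1=-F'(1)=\frac{\alpha(K-1)}{e^\alpha+K-1}.$$

The function $F$ is convex and decreasing. Nonnegativity of $H$ and Jensen's inequality give

$$\mathcal L(i\mid M)\ge F(\mathbb EH_{a_i,y_i})\ge\ell_{\min}.\tag{1}$$

The excess risk $\mathcal R$ is the mean of $\mathcal L(i\mid M)-\ell_{\min}$, where $|M|$ is uniform in $[n]$, $M$ is uniform given its size, and $i$ is uniform in $M$.

### 2.4 Retrieval Routes

Let $s(t),d(t)$ be the positions of the edge $(v_{t-1},v_t)$. Fix $i\in M$ with $i\le n-1$, and write $y_i=v_t$. Two routes lead from a neighbor of $v_t$ to $v_t$:

| Route | Mass | Open when |
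|---|---|---|
| reverse | $S^{(2)}_{a_i,d(t+1)}S^{(1)}_{d(t+1),s(t+1)}$ | $i=n-1$ or $i+1\notin M$ |
| forward | $S^{(2)}_{a_i,s(t)}S^{(1)}_{s(t),d(t)}$ | $i\ge2$ and $i-1\notin M$ |

Let $\rho_i$ be the total mass of the open routes. Call $i$ *isolated* in $M$ if neither route is open. The endpoint index $n$ is never isolated.

For $n=2$, write $s^\star=s(L-1)$ and $d^\star=d(L-1)$. Then $\rho_1=S^{(2)}_{a_1,d^\star}S^{(1)}_{d^\star,s^\star}$ is the reverse-route mass of Anonymous (2026).

## 3 Circuit Certification without Symmetry

Set $\varepsilon_m=1100/\sqrt m$. Proofs for this section are in Appendix A.

### 3.1 Localization on the Open Routes

**Theorem 3.1 (Route localization).** *For every pair-score model, every $M$, and every $i\in M$ with $i\le n-1$,*

$$0\le\mathbb E\big[H_{a_i,y_i}-\rho_i\big]\le\varepsilon_m.$$

The theorem assumes nothing about the loss, so it holds at every iterate of every training algorithm. Together with (1), it bounds the loss of any model that avoids the reverse route.

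**Corollary 3.2 (Certificate for all weights).** *Let $n=2$ and $1\in M$. Every pair-score model satisfies $\mathcal L(1\mid M)\ge F(\mathbb E\rho_1+\varepsilon_m)$. Consequently,*

$$\mathbb E\rho_1\ge\max\Big\{1-\frac{4\mathcal R}{C_1},\ \frac{\log K-\mathcal L(1\mid M)}{\alpha}\Big\}-\varepsilon_m.$$

For symmetric weights, Anonymous (2026) obtains $\rho_1\ge1-16(L-2)\mathcal R/C_1$ on each both-masked input. The first term above removes the dependence on $L$. The second applies far from the optimum: improving on a uniform guess by more than $\alpha\varepsilon_m$ already requires reverse-route mass.

### 3.2 The Square-Root Error Is Necessary

One might expect the additive error to disappear with the risk. It does not, and its order cannot be improved.

**Theorem 3.3 (Sharpness at vanishing risk).** *Let $n=2$. For all $R,L,\alpha$, there are pair-score models $\theta_\lambda$ such that, as $\lambda\to\infty$, $\mathcal R\to0$ while $\rho_1\to0$ on a set of inputs of probability at least $0.3/\sqrt m$, in both predecessor mask states. Hence, over pair-score models and in either state,*

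$$\lim_{\eta\downarrow0}\ \sup_{\mathcal R\le\eta}\mathbb E[1-\rho_1]=\Theta(m^{-1/2}).$$

The construction colors slots and tokens with about $2\sqrt m$ colors. Sometimes the terminal edge is the only edge whose slot and destination both have the endpoint's color. Layer 2 can then address its source directly.

This circuit uses a feature that depends jointly on position and token. The block-diagonal model admits a smaller exception, which still rules out a per-input certificate.

**Proposition 3.4 (Per-input certification needs symmetry).** *Let $n=2$. There are block-diagonal models with $\mathcal R\to0$ and with $\rho_1\to0$ on a set of inputs of probability $1/K$.*

### 3.3 Greedy Accuracy Gives No Certificate

Loss cannot be replaced by accuracy in Corollary 3.2. A model can find the predecessor by elimination, attending to every destination except the correct one and every source except the paired one.

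**Proposition 3.5 (Retrieval by elimination).** *Let $n=2$. There are symmetric models for which both greedy orders have accuracy one, while $S^{(2)}_{a_1,d^\star}\to0$ and $S^{(1)}_{d^\star,s^\star}\to0$ on every input with $a_1$ masked.*

## 4 From Forced Computation to Forced Order

Now let $3\le n\le L-3$. At an isolated index, Theorem 3.1 bounds the entire expected correct-token mass by $\varepsilon_m$. We use this to compare decoding orders. Proofs are in Appendix B.

### 4.1 The Cost of a Decoding Order

For an order $\pi=(\pi_1,\dots,\pi_n)$, let $M_u=\{\pi_u,\dots,\pi_n\}$. Its excess negative log-likelihood is

$$\mathcal R_\pi=\sum_{u=1}^n\big(\mathcal L(\pi_u\mid M_u)-\ell_{\min}\big).$$

Let $\iota(\pi)$ count the steps at which $\pi_u$ is isolated in $M_u$. Equivalently, it counts the indices $i\le n-2$ revealed before all their neighbors in $[n]$. The excess loss of a uniform guess is $\Delta=\log K-\ell_{\min}$.

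**Theorem 4.1 (Optimal loss of every order).** *Let $3\le n\le L-3$. Every pair-score model and every order $\pi$ satisfy*

$$\mathcal R_\pi\ge\iota(\pi)(\Delta-\alpha\varepsilon_m),\qquad \mathcal R\ge\Big(\frac13-\frac1{2n}\Big)(\Delta-\alpha\varepsilon_m).$$

*Conversely, one family of symmetric models satisfies, simultaneously for all $\pi$,*

$$\mathcal R_\pi\to\iota(\pi)\Delta,\qquad \mathcal R\to\Big(\frac13-\frac1{2n}\Big)\Delta.$$

*Here $\Delta\ge\frac12\min\{\alpha,\log K\}$, so the bounds match up to a factor $1+o(1)$ when $m\to\infty$ and $\alpha=o(\sqrt m)$. Finally, $\iota(\pi)=0$ exactly when $\pi$ reveals $a_{n-1},\dots,a_1$ in this order.*

Left-to-right decoding therefore costs one uniform guess, and a random order costs $(2n-3)/6$ guesses on average. Theorem 4.4 of Anonymous (2026) derives order independence from the vanishing of all risks. For fixed $\alpha$ and large graphs with $L\ge6$, that premise is already unattainable at $n=3$. Both sides of Theorem 4.1 apply to the original block-diagonal model.

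### 4.2 Adaptive, Parallel and Greedy Decoding

A *sampling policy* works in rounds. In each round, it samples a token from $p_{a_i}$ at every masked position and commits a nonempty subset of the samples, without remasking. The choice of subset is arbitrary and may even use the true answer.

**Corollary 4.2 (Sampling policies).** *Let $3\le n\le L-3$. For any pair-score model and sampling policy, the probability of producing the correct answer without committing $a_{n-1},\dots,a_1$ in separate rounds and in this order is at most*

$$n^2\big(e/K+\alpha\varepsilon_m\big).$$

*For a fixed order with $\iota(\pi)\ge1$, the success probability is at most $e/K+\alpha\varepsilon_m$.*

For example, take $\alpha=3\log K$. Reverse sampling from the family in Theorem 4.1 has limiting success probability $e^{-n\ell_{\min}}\ge1-1/K$. Every fixed order with $\iota(\pi)\ge1$ succeeds with probability $O(\log m/\sqrt m)$, whatever the weights.

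Greedy decoding can exploit very small margins, as Proposition 3.5 shows. For symmetric weights, an exact tie excludes this at every head scale.

**Proposition 4.3 (Greedy failure under symmetry).** *Let $3\le n\le L-3$, and break ties uniformly or by a fixed order on tokens. In a symmetric model, the greedy prediction at an isolated index is correct with probability at most $5/m$. In particular, under zero-initialized population gradient flow on the block-diagonal weights, every fixed order with $\iota(\pi)\ge1$ has accuracy at most $5/m$ at all times.*

## 5 Conclusion

In this two-layer architecture, low risk forces reverse retrieval on average for all weights, up to an error of order $m^{-1/2}$ that is optimal for pair-score models. For the longer answers considered here, the same localization gives the optimal loss of every order, and the advantage of reverse decoding is permanent.

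Two questions remain within the model. For block-diagonal weights, the optimal error lies between $1/K$ and $O(m^{-1/2})$. For asymmetric weights, our bounds do not exclude greedy success at isolated indices through very small margins. We also do not treat multiple heads, learned output heads, or keys computed from Layer 1.

## References

Anonymous. How learning dynamics shape decoding in masked diffusion models. Under review for ICLR 2027, 2026.

G. Bachmann and V. Nagarajan. The pitfalls of next-token prediction. In *ICML*, 2024.

A. Catruna and E. Radoi. Induction in both directions: A mechanistic analysis of in-context learning in masked diffusion language models. arXiv:2607.15893, 2026.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

X. Chen et al. All circuits lead to Rome: Rethinking functional anisotropy in circuit and sheaf discovery for LLMs. arXiv:2605.12671, 2026.

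J. M. Hammersley. A few seedlings of research. In *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.

J. Huang, Z. Zhou, R. Xia, B. Mirzasoleiman, W. Su, and W. Huang. How transformers learn to plan via multi-token prediction. In *COLM*, 2026.

J. Kim, K. Shah, V. Kontonis, S. Kakade, and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. In *ICML*, 2025.

A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.

M. Méloux, S. Maniu, F. Portet, and M. Peyrard. Everything, everywhere, all at once: Is mechanistic interpretability identifiable? In *ICLR*, 2025.

B. Peng, S. Narayanan, and C. Papadimitriou. On limitations of the Transformer architecture. In *COLM*, 2024.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

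R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17, 1966.

C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

X. Shi, M. Shum, and W. Song. Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica*, 86, 2018.

I. Trainin, S. Ravfogel, O. Abend, and A. Feder. Discrete diffusion models exploit asymmetry to solve lookahead planning tasks. arXiv:2602.19980, 2026.

K. Wen, Y. Li, B. Liu, and A. Risteski. Transformers are uninterpretable with myopic methods: A case study with bounded Dyck grammars. In *NeurIPS*, 2023.

J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.

## A Proofs for Section 3

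### A.1 Reduction to Hard Routers

Fix $M$. A *hard router* is a pair $(\phi,\psi)$ of real functions on ordered pairs of atoms. On each input, it *selects* a position $\hat k$ and *delivers* a position $\hat\jmath$:

$$\hat k=\arg\max_k\sum_j\phi(\xi_j,\xi_k),\qquad \hat\jmath=\arg\max_j\psi(\xi_{\hat k},\xi_j).$$

We require the first maximizer to be unique on every input. We also require each $\psi(\xi,\cdot)$ to take different values on atoms with different positions.

**Lemma A.1 (Mixture representation).** *For every pair-score model and masked position $a$, there is a random hard router, independent of the input, such that*

$$\mathbb P(\hat k=k,\ \hat\jmath=j\mid\mathbf x)=S^{(2)}_{ak}S^{(1)}_{kj}.$$

*Proof.* If independent standard Gumbel variables are added to finitely many real scores, the maximizer is distributed according to the softmax of those scores. Draw independent standard Gumbel variables $\gamma_k,\gamma'_k$ for $k\in[T]$. Put $w(\xi)=\exp\Omega_1((a,\texttt{[MASK]}),\xi)$ and

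$$\phi(\xi,(k,z))=w(\xi)\big[\Omega_2(\xi,(k,z))+\gamma_k\big],\qquad \psi(\xi,(j,z))=\Omega_1(\xi,(j,z))+\gamma'_j.$$

Then

$$\frac{\sum_j\phi(\xi_j,\xi_k)}{\sum_jw(\xi_j)}=\sum_jS^{(1)}_{aj}\Omega_2(\xi_j,\xi_k)+\gamma_k.$$

The denominator is positive and does not depend on $k$, so $\hat k$ has law $S^{(2)}_{a,:}$. By independence of $\gamma'$, the law of $\hat\jmath$ given $\hat k=k$ is $S^{(1)}_{k,:}$. There are finitely many inputs and atoms, so both no-tie requirements hold almost surely. □

*Remark.* The function $w$ is independent of the input because the query token is a mask. This is what makes the selection score additive.

### A.2 Retrieving a Hidden Vertex

Let $\mathcal A_t=\{s(t),d(t+1)\}$ for $t\ge2$, and let $\mathcal A_1=\{d(2)\}$. Put $\varepsilon_0=364/\sqrt m$.

**Lemma A.2 (Assignment bound).** *Let $v_t$ be hidden, and suppose that $t\ge2$ or $L\le4$. Every hard router satisfies*

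$$\mathbb P\big(x_{\hat\jmath}=v_t,\ \hat k\notin\mathcal A_t\big)\le\varepsilon_0.$$

*Proof.* Since $v_t$ is hidden, $1\le t\le L-2$.

**Step 1: a family of inputs.** We choose two-edge paths $P_1,\dots,P_N$ in the unlabeled graph. The first is $P_1=(v_{t-1},v_t,v_{t+1})$, and the others lie on non-target arms.

- If $t\ge2$, then $L\ge4$. Take the paths to be vertex-disjoint and to avoid the root, with $N=1+(R-1)\lfloor(L-1)/3\rfloor$.
- If $t=1$, take the first two edges of every arm, so $N=R\ge m/3$. These paths share only the root.

In both cases $N\ge m/10$, since $R-1\ge R/2$ and $\lfloor x/3\rfloor\ge x/5$ for integers $x\ge3$. All middle vertices are hidden.

Fix a configuration. Let $(p_b,z_b,c_b)$ be the tokens along $P_b$, and let $(r_b,r'_b)$ be the slots of its two edges. For a permutation $\sigma$ of $[N]$ and an index $\beta\in[N]$, define a new configuration as follows. Let $\tau$ exchange $1$ and $\beta$. For each $b$, give $P_{\tau(b)}$ the tokens $(p_b,z_{\sigma(b)},c_b)$ and the slots $(r_{\sigma(b)},r'_{\sigma(b)})$. Leave everything else unchanged.

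For fixed $(\sigma,\beta)$, this operation is a bijection of configurations. It therefore suffices to prove the bound for a fixed initial configuration and independent uniform $\sigma,\beta$.

The input indexed by $(\sigma,\beta)$ has three kinds of atoms:

- The *middle atoms* $(d_{r_h},z_h)$ and $(s_{r'_h},z_h)$, for $h\in[N]$, are fixed.
- The *outer atoms* $(s_{r_{\sigma(b)}},p_b)$ and $(d_{r'_{\sigma(b)}},c_b)$, for $b\in[N]$, depend only on $\sigma$.
- The remaining atoms form the *frame* $\mathcal F_\beta$. It contains no middle vertex, so it depends only on $\beta$.

Say that $b$ *owns* an atom if its token is $p_b$ or $c_b$ and is not the root. Each atom has at most one owner. The token of $v_t$ is now $z_{\sigma(\beta)}$, and $\mathcal A_t$ consists of the positions of the outer atoms owned by $\beta$.

Call an atom of $\mathcal F_\beta$ *special* if it is owned by $1$ or $\beta$. There are at most seven special atoms: four in the edge list and three among the query and answer positions. Passing from $\mathcal F_1$ to $\mathcal F_\beta$ only exchanges the end tokens of $P_1$ and $P_\beta$. Hence a non-special atom of $\mathcal F_\beta$ belongs to $\mathcal F_1$, and also to every $\mathcal F_{\beta'}$ such that $\beta'$ does not own it.

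**Step 2: successful indices.** For any atom $\xi$, let $h(\xi)\in[N]$ be the index of the middle atom that maximizes $\psi(\xi,\cdot)$. This function does not depend on $(\sigma,\beta)$. Let $\kappa_\beta$ be the atom selected on input $(\sigma,\beta)$. The target token occurs only in the two middle atoms of index $\sigma(\beta)$, so delivering it requires

$$h(\kappa_\beta)=\sigma(\beta).\tag{2}$$

For fixed $\beta$, the special atoms do not depend on $\sigma$. Thus (2) holds with $\kappa_\beta$ special with probability at most $7/N$.

Let $B(\sigma)$ be the set of $\beta$ for which (2) holds and $\kappa_\beta$ is neither special nor owned by $\beta$. The probability in the lemma is at most

$$\frac{7+\mathbb E|B(\sigma)|}{N}.\tag{3}$$

**Step 3: many successes give an optimal assignment.** Put $\nu=\lceil6\sqrt T\rceil$ and suppose $|B(\sigma)|\ge3\nu$. In particular, $N\ge3\nu$.

Join each $\beta\in B(\sigma)$ to the owner of $\kappa_\beta$, if that owner exists and lies in $B(\sigma)$. This graph has no loops, and each subgraph has at most as many edges as vertices. It is therefore 3-colorable and has an independent set $U$ of size $\nu$.

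By (2), the atoms $\kappa_\beta$ with $\beta\in U$ are distinct. Call their set $\mathcal K$. No member of $U$ owns an atom of $\mathcal K$. By Step 1, all of $\mathcal K$ is present in each input $(\sigma,\beta)$ with $\beta\in U$.

On such an input, the selection score of $\kappa\in\mathcal K$ is

$$A(\beta,\kappa)+D(\sigma,\kappa),\qquad A(\beta,\kappa)=\sum_{\xi\in\mathcal F_\beta}\phi(\xi,\kappa),$$

where $D$ is the corresponding sum over middle and outer atoms. Let $\beta\mapsto\kappa'_\beta$ be any other bijection $U\to\mathcal K$. Each $\kappa_\beta$ uniquely maximizes its score. Summing over $U$ cancels the $D$ terms and gives

$$\sum_{\beta\in U}A(\beta,\kappa_\beta)>\sum_{\beta\in U}A(\beta,\kappa'_\beta).$$

Thus $\beta\mapsto\kappa_\beta$ is the unique maximum-weight bijection $U\to\mathcal K$ for the matrix $A$, which does not depend on $\sigma$.

**Step 4: counting.** Give each owned outer atom a *name* consisting of its owner and its side (source or destination). Middle atoms, unowned outer atoms and atoms of $\mathcal F_1$ serve as their own names. The unowned outer atoms occur only when $t=1$, and they form the fixed set $\{(s_{r_h},v_0):h\in[N]\}$. We obtain a list of $T$ names, independent of $\sigma$, that covers $\mathcal K$.

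Fix a $\nu$-set $U$ and a $\nu$-set of names, none owned by a member of $U$. Reveal $\sigma$ on the owners of these names. This exposes at most $\nu$ values, all at indices outside $U$, and determines the named atoms.

If their maximum-weight bijection from $U$ is not unique, this choice cannot arise in Step 3. Otherwise, (2) prescribes all $\nu$ values of $\sigma$ on $U$. These values occur with conditional probability at most $1/(N-\nu)_\nu$.

For $N\ge3\nu$ we have $(N)_\nu\le2^\nu(N-\nu)_\nu$. A union bound gives

$$\mathbb P\big(|B(\sigma)|\ge3\nu\big)\le\frac{\binom N\nu\binom T\nu}{(N-\nu)_\nu}\le\frac{(2T)^\nu}{(\nu!)^2}\le\Big(\frac{2e^2T}{\nu^2}\Big)^\nu\le2^{-\nu}.$$

For $N<3\nu$ the event is empty. Since $N2^{-\nu}\le1$, in either case $\mathbb E|B(\sigma)|\le3\nu\le18\sqrt T+3$. Using $12\le T\le3m$ and $N\ge m/10$, we bound (3) by

$$\frac{18\sqrt T+10}{N}\le\frac{21\sqrt T}{N}\le\frac{364}{\sqrt m}.\qquad\square$$

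**Lemma A.3 (Hidden vertices are rarely selected).** *Under the hypotheses of Lemma A.2, $\mathbb P(x_{\hat k}=v_t)\le\varepsilon_0$.*

*Proof.* Keep $\phi$ and replace $\psi$ by $\psi(\xi,(j,z))=j+T\mathbf 1\{(j,z)=\xi\}$. The new router has the same $\hat k$ and has $\hat\jmath=\hat k$. No position of $\mathcal A_t$ holds $v_t$, so Lemma A.2 gives the claim. □

**Lemma A.4 (The unpaired occurrence).** *For $1\le t\le L-2$, every hard router satisfies*

$$\mathbb P\big(\hat k=d(t+1),\ \hat\jmath=d(t)\big)\le\frac1{m-1}.$$

*If $t\ge2$, it also satisfies*

$$\mathbb P\big(\hat k=s(t),\ \hat\jmath=s(t+1)\big)\le\frac1{m-R-1}.$$

*Proof.* Condition on the atom $\xi$ at $d(t+1)$ and on the unordered set of the other $m-1$ destination atoms. Permuting the pairs (token, incoming slot) among the corresponding vertices preserves both the distribution and the conditioning. Hence the atom at $d(t)$ is uniform in this set. The first event requires it to be the unique maximizer of $\psi(\xi,\cdot)$ in the set.

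For the second event, condition on the atom at $s(t)$ and on the unordered set of source atoms of the other $m-R-1$ internal vertices. Permuting their pairs (token, outgoing slot) gives the same conclusion. □

### A.3 Localization and the Certificate

*Proof of Theorem 3.1.* Apply Lemma A.1 at $a_i$, and write $y_i=v_t$. This vertex is hidden and occurs only at $d(t)$ and $s(t+1)$. The quantity $\mathbb E[H_{a_i,y_i}-\rho_i]$ is the probability of delivering it other than by an open route. Condition on the router. The event is covered by four cases.

1. The vertex is delivered with $\hat k\notin\mathcal A_t$. Lemma A.2 bounds this by $\varepsilon_0$.
2. We have $\hat k\in\mathcal A_t$, but the unpaired occurrence is delivered. Since $m\ge4$ and $R\le m/2$, Lemma A.4 bounds this by $6/m$.
3. The reverse route is used but is not open. Then $x_{\hat k}=v_{t+1}$ is hidden, and Lemma A.3 gives $\varepsilon_0$.
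4. We have $t\ge2$, and the forward route is used but is not open. Then $x_{\hat k}=v_{t-1}$ is hidden, and Lemma A.3 gives $\varepsilon_0$.

The hypotheses of these lemmas hold because either $L\le4$, or $n\le L-3$ and hence $t\ge3$. The total is at most $3\varepsilon_0+6/m\le\varepsilon_m$. □

*Proof of Corollary 3.2.* The first claim follows from (1) and Theorem 3.1. The tangents to $F$ at $1$ and $0$ give, for $h\ge0$,

$$F(h)\ge\ell_{\min}+C_1(1-h),\qquad F(h)\ge\log K-\alpha h.\tag{4}$$

For $n=2$, the risk $\mathcal R$ is the mean of four nonnegative excess losses. Hence $\mathcal L(1\mid M)-\ell_{\min}\le4\mathcal R$. Substitute $h=\mathbb E\rho_1+\varepsilon_m$ in (4). □

### A.4 The Three Constructions

In every construction, unspecified scores are zero, and $\lambda\to\infty$ with the graph fixed. Write $v^\star=v_{L-1}$.

The three constructions copy the endpoint in the same way. Layer 1 has positional score $\lambda$ at $(a_2,a_2)$ and $(q_t,q_t)$, and Layer 2 has positional score $\lambda$ at $(a_2,q_t)$. Whenever $a_2$ is masked, this gives $H_{a_2,v^\star}\to1$. It remains to describe the prediction at $a_1$.

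*Proof of Theorem 3.3.* Let $Q=\lceil2\sqrt m\rceil$, and color slots and tokens by their residue $\chi$ modulo $Q$. Call slot $r$ a *hit* if $\chi(x_{d_r})=\chi(r)$. Define

$$\Phi_{s_r}=\mathbf 1\{\chi(x_{q_t})=\chi(r)\}+\mathbf 1\{r\text{ is a hit}\},$$

and, with $z=x_{d_r}$,

$$\Phi_{d_r}=\tfrac32+\mathbf 1\{\chi(z)\ne\chi(r)\}+\sum_{r'\ne r}\mathbf 1\{\chi(x_{d_{r'}})=\chi(r')=\chi(z)\}-(m+2)\mathbf 1\{x_{q_t}\ne z\}.$$

Put $\Phi_k=0$ elsewhere. Each summand depends on the key atom and on at most one further atom, at a non-answer position. Therefore $\Phi_k=\sum_j\phi(\xi_j,\xi_k)$ for some $\phi$, where $j$ ranges over the $2m+2$ non-answer positions.

Give Layer 1 the score $\lambda$ from $a_1$ to each non-answer position, and at $(s_r,s_r)$ and $(d_r,s_r)$. Set $\Omega_2=\lambda(2m+2)\phi$ when its first argument is at a non-answer position. The Layer-2 logits at $a_1$, divided by $\lambda$, converge to $\Phi$.

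Let $r_\star$ be the slot of the terminal edge. Let $\mathsf E$ be the event that $r_\star$ is a hit and that no other slot of its color is a hit. Destinations other than $d^\star$ always have negative score.

- On $\mathsf E$, we have $\Phi_{s^\star}=2$ and $\Phi_{d^\star}=3/2$. All other scores are at most $1$.
- Outside $\mathsf E$, we have $\Phi_{d^\star}\ge5/2$. All other scores are at most $2$.

Both $s^\star$ and $d^\star$ attend to $s^\star$ in the limit. Hence $H_{a_1,y_1}\to1$ on every input and $\mathcal R\to0$, while $\rho_1\to0$ on $\mathsf E$.

The slot $r_\star$ and token $v^\star$ are independent and uniform. The color-class sizes of $[m]$ and $[K]$ are similarly ordered, so Chebyshev's sum inequality shows that $r_\star$ is a hit with probability at least $1/Q$.

Condition on such a pair $(r_\star,v^\star)$. At most $m/Q$ other slots have its color. The destination of each is uniform among the $m$ tokens other than $v^\star$, of which at most $m/Q$ have that color. Since $2\sqrt m\le Q\le2.5\sqrt m$,

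$$\mathbb P(\mathsf E)\ge\frac1Q\Big(1-\frac m{Q^2}\Big)\ge\frac{0.3}{\sqrt m}.$$

Corollary 3.2 gives the matching upper bound. □

*Proof of Proposition 3.4.* Fix a node token $z_0$ and choose the following weights.

- Set $W_c^{(1)}(\texttt{[MASK]},z_0)=\log2$.
- Set $W_p^{(1)}=\lambda$ at $(s_r,s_r)$, $(d_r,s_r)$, $(a_1,d_r)$ and $(a_1,q_t)$.
- Set $W_c^{(2)}(z,z)=4\lambda$ for node tokens $z\ne z_0$.
- Set $W_p^{(2)}(d_r,s_r)=\lambda$ and $W_p^{(2)}(q_t,d_r)=\lambda/2$.

The masked row $a_1$ of Layer 1 converges to weights proportional to $1+\mathbf 1\{x_j=z_0\}$ on the destinations and $q_t$. Let $Z$ be their normalizer, and measure the limiting Layer-2 logits in units of $\lambda/Z$.

If $v^\star\ne z_0$, then $d^\star$ scores $8.5$ and every other key scores at most $8$. If $v^\star=z_0$, then $s^\star$ scores $6$ and every other key scores at most $5$. In both cases $H_{a_1,y_1}\to1$. The second case has probability $1/K$, and in it $\rho_1\to0$. □

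*Proof of Proposition 3.5.* Choose the following symmetric weights.

- Set $W_p^{(1)}=\lambda$ at $(a_1,q_t)$ and at $(d_r,s_{r'})$ for $r'\ne r$.
- Set $W_p^{(1)}(d_r,d_{r'})=\lambda+\log R$ for all $r,r'$.
- Set $W_c^{(2)}(z,z)=-2\lambda$ for node tokens $z$, and $W_p^{(2)}(q_t,d_r)=\lambda$.

Row $a_1$ of Layer 1 is within $O(e^{-\lambda})$ of the point mass at $q_t$. Its Layer-2 row therefore converges to the uniform distribution on destinations other than $d^\star$. Put $Z=m-1+Rm$. In the limit, each destination row of Layer 1 gives mass $1/Z$ to each unpaired source and $R/Z$ to each destination. Both factors of the reverse route vanish.

With $\mu=(m-2)/(m-1)<1$, we obtain

$$Z\,H_{a_1,z}\to\begin{cases}R+1,&z=y_1,\\R+\mu,&z\text{ is another internal vertex},\\R,&z\text{ is a leaf},\\R\mu,&z\text{ is the root}.\end{cases}$$

For large $\lambda$, the target is thus the unique maximizer in all four conditional problems. □

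## B Proofs for Section 4

### B.1 Optimal Loss of Every Order

*Proof of Theorem 4.1.* **Lower bounds.** If $i$ is isolated in $M$, then $\rho_i=0$. Theorem 3.1, (1) and (4) give $\mathcal L(i\mid M)\ge\log K-\alpha\varepsilon_m$. All other excess losses are nonnegative, which proves the bound on $\mathcal R_\pi$.

For uniform $\pi$ and $u$, the pair $(\pi_u,M_u)$ has the training distribution. Hence $\mathcal R=\mathbb E_\pi\mathcal R_\pi/n$. Index $1$ precedes its neighbor with probability $1/2$, and each of $2,\dots,n-2$ precedes both neighbors with probability $1/3$. Thus $\mathbb E\iota(\pi)=(2n-3)/6$, which proves the bound on $\mathcal R$.

**Construction.** In Layer 1, take content score $\lambda$ from a node to a mask and $-3\lambda$ from a mask to a mask. Take the following positional scores:

| Entry of $W_p^{(1)}$ | Value |
|---|---|
| $(s_r,d_r)$, $(d_r,s_r)$, $(q_t,q_t)$ | $2\lambda$ |
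| $(a_n,a_n)$ | $4\lambda$ |
| $(a_{n-1},q_t)$ | $\lambda$ |
| $(a_i,a_{i+1})$ for $i\le n-2$ | $2\lambda$ |
| $(a_i,q_s)$ for $i\le n-2$ | $\lambda$ |
| $(a_i,a_{i-1})$ for $2\le i\le n-2$ | $\lambda+\log3$ |

In the limit, each graph position attends to its partner, $q_t$ attends to itself, and $q_s$ attends only to masks.

In Layer 2, take content score $4\lambda$ between equal node tokens. Take positional score $\lambda$ at $(a_n,q_t)$ and at $(j,d_r)$ for $j\in\{q_t,a_1,\dots,a_{n-1}\}$. Take $4\lambda$ at $(q_s,s_r)$ and $5\lambda$ at $(q_s,q_s)$. All these weights are symmetric.

Fix $i\in M$, and measure the limiting Layer-2 logits in units of $\lambda$. There are four cases.

1. **$i=n$.** Layer 1 attends to $a_n$. Key $q_t$ scores $1$ and all others score $0$.
2. **The reverse route is open.** Layer 1 attends to $q_t$ or $a_{i+1}$, which holds $y_{i+1}$. The destination holding $y_{i+1}$ scores $5$, and all other keys score at most $4$.
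3. **Only the forward route is open.** Layer 1 gives mass $3/4$ to $a_{i-1}$ and $1/4$ to $q_s$. The source holding $y_{i-1}$ scores $4$, and all other keys score at most $15/4$.
4. **$i$ is isolated.** Layer 1 attends to $q_s$. Key $q_s$ scores $9$, and all others score at most $8$.

In the first three cases, $H_{a_i,y_i}\to1$ and the loss tends to $\ell_{\min}$. In the fourth, all mass goes to masks and the loss tends to $\log K$. This proves both limits.

**Remaining claims.** As a function of $\alpha$, the gap $\Delta$ is concave, increasing, and zero at $0$. At $\alpha=\log K$, it is at least $\log K-\log2\ge\frac12\log K$. Hence $\Delta\ge\frac12\min\{\alpha,\log K\}$.

If $\iota(\pi)=0$, then $2$ precedes $1$. Inductively, $i+1$ precedes $i$ for every $i\le n-2$, because $i-1$ comes after $i$. The converse follows from the definition of an open route. □

### B.2 Sampling Policies

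*Proof of Corollary 4.2.* We have $p_{a_i}(y_i)\le e^{\alpha H_{a_i,y_i}}/K$. At an isolated index, Theorem 3.1 and Markov's inequality give

$$\mathbb E\,p_{a_i}(y_i)\le e/K+\mathbb P(\alpha H_{a_i,y_i}>1)\le e/K+\alpha\varepsilon_m.\tag{5}$$

A successful run visits only inputs $\mathbf x_0[M]$, each at most once. We may therefore draw its samples in advance, one for each pair $(M,i)$. The fixed-order bound follows from (5).

Until a policy first commits an isolated index, $M\cap[n-1]$ is an initial segment $[j]$, and its only non-isolated member is $j$. A run that never commits an isolated index thus commits $a_{n-1},\dots,a_1$ in separate rounds and in this order.

Otherwise, consider its first isolated commitment. Since $a_n$ may be masked or revealed, there are at most $2\sum_{j=2}^{n-1}(j-1)\le n^2$ possible pairs $(M,i)$. Success requires a correct sample at one of them. Apply (5) and a union bound. □

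### B.3 Greedy Decoding under Symmetry

*Proof of Proposition 4.3.* We adapt the equal-score comparison in Lemma B.5 of Anonymous (2026). Call a vertex *plain* if it is internal and hidden. It occurs once as a source and once as a destination, in different slots, and nowhere else.

By symmetry, the Layer-1 row of a masked position $a$ is constant on sources and constant on destinations. It gives all plain tokens the same mass, and the positional part of the Layer-2 logit does not depend on the key's slot. Hence $S^{(2)}_{a,k}$ is constant on plain sources and constant on plain destinations.

The Layer-1 normalizer is also constant on each of these two classes. Indeed, such a row has exactly two equal-token keys: itself and one unpaired key of the opposite role.

Call a vertex $z$ *deep* if it and both its neighbors are plain. For each row $k$, let $g_k$ be $S^{(2)}_{a,k}$ times the Layer-1 mass, at that row's normalizer, of one unpaired source and one unpaired destination holding a node token other than $x_k$.

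Every row outside the two edges of $z$ contributes exactly $g_k$ to $H_{a,z}$. The four rows inside these edges are plain, and their roles and equality relations to $z$ are the same for every deep $z$. Therefore $H_{a,z}-\sum_kg_k$ is the same for all deep $z$, so all deep vertices tie.

If $i$ is isolated, then $y_i$ is deep. Each non-target arm has $L-4$ further deep vertices. Their tokens and that of $y_i$ are exchangeable, so either tie-breaking rule returns $y_i$ with probability at most

$$\frac1{1+(R-1)(L-4)}\le\frac5m,$$

where we used $L\ge6$.

Finally, token and slot permutations act orthogonally on the block-diagonal weights and preserve the population objective. They map the zero-initialized gradient flow to a solution of the same initial-value problem. By uniqueness, the flow remains symmetric, as in Lemma A.4 of Anonymous (2026). A fixed order with $\iota(\pi)\ge1$ must predict an isolated token correctly to succeed, which proves the last claim. □
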